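# The number of dual variables needed for stable strong Fenchel and Lagrange duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalized conjugation enlarges the space of dual variables. We determine how large that space must be for regularity conditions to become unnecessary. We consider all dual problems for minimizing $f+g$ on $\mathbb R^n$ in which $f$ and $g$ enter through separate summands, and which are either tame (for instance, semialgebraic) or equivariant under rigid motions and affine tilts. Stable strong duality for all feasible convex problems is possible with $n(n+1)/2$ dual variables and with no fewer. Below this number, some lower semicontinuous convex problem with minimum $0$ has dual value $-\infty$. For feasible sets of codimension at most $k$, the exact number is $n+(n-1)+\dots+(n-k)$. These numbers are the same for lower semicontinuous, evenly convex and general convex data. An affinely equivariant scheme attaining the minimum contains the lexicographic multipliers of maximal length, at most doubled. For tame duals of two-block convex programs with $m\ge2$ coupling inequalities, the exact number of multipliers is $m(m+1)/2$, even for finite-valued data.

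**Keywords:** Generalized convex conjugation, evenly convex function, stable strong duality, lexicographic multiplier, topological dimension.

**Mathematics Subject Classification (2020):** 49N15, 90C25, 90C46, 52A20, 54F45.

## 1 Introduction

Conjugate duality associates with the problem

$$(P)\quad \begin{array}{ll}\text{Inf} & f(x)+g(x)\\ \text{s.t.} & x\in\mathbb R^n,\end{array}$$

where $f$ and $g$ are proper convex functions, the Fenchel dual problem

$$(D)\quad \begin{array}{ll}\text{Sup} & -f^*(x^*)-g^*(-x^*)\\ \text{s.t.} & x^*\in\mathbb R^n.\end{array}$$

Two features make $(D)$ useful. Each value of its objective is a lower bound for $(P)$, which is *weak duality*. Moreover, $f$ and $g$ are processed separately and share only the $n$ coordinates of $x^*$. *Strong duality*, the existence of a dual point whose bound is exact, requires a *regularity condition*. So does *stable strong duality*, which asks for the same after any linear functional has been added to the objective.

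Moreau's generalized conjugation [13] keeps both features and allows other dual variables. The c-conjugation of Martínez-Legaz and Vicente-Pérez [12], designed for evenly convex functions, leads to a dual problem with $2n+2$ variables. Fajardo and Vidal [4] studied its stable strong duality, and further conditions were obtained in [3] and [5]. Regularity conditions remain necessary in that theory. One may therefore ask whether a better scheme of similar size could remove them and, if not, what size is required.

Exact duals do exist. Facial reduction [1], recently developed for sums of convex functions in [19], first restricts the problem to a set computed from all the data together. Taking the successive separating functionals as dual variables leads to lexicographic duality [10], [11] and to the extended conic duals of [16] and [9]. These constructions give upper bounds on the size of an exact dual.

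Lower bounds of a related kind come from mathematical economics. Hurwicz [7] and Mount and Reiter [14] showed that ordinary prices give message spaces of minimal dimension for regular convex economies, and Jordan [8] proved a uniqueness theorem for them; see also [15]. We borrow from this literature the idea of exchanging data between two instances that share a message. We know of no earlier result determining the dimension needed for $(P)$ when regularity fails.

The aim of this paper is to find that dimension exactly. We allow any dual objective of the form $\Delta_1(f,w)+\Delta_2(g,w)$ that verifies weak duality. It need not be concave or come from a coupling function. Since several real numbers can be encoded in one, some restriction is unavoidable, and we assume that the scheme is tame or equivariant. Fenchel conjugation and c-conjugation have both properties. Under either assumption, the least dimension giving stable strong duality for all problems whose feasible set is non-empty and has codimension at most $k$ is

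$$d(n,k):=n+(n-1)+\dots+(n-k).$$

For all feasible problems it is $n(n+1)/2$. The upper bound is a parameter count for the known lexicographic construction. Our contribution is the matching lower bound, together with a rigidity theorem for the case of equality. A smaller scheme cannot even certify that the problems in an explicit lower semicontinuous family are bounded below.

The paper is organized as follows. Section 2 defines duality schemes and states the results that we quote. Section 3 presents the lexicographic scheme. Section 4 contains the lower bound and the rigidity theorem. It also shows that, in infinite dimensions, no semialgebraic coupling built from finitely many functionals and scalars can avoid regularity conditions. Section 5 finds the exact dimension for tame Lagrange duals of two-block programs.

## 2 Preliminaries

Let $\overline{\mathbb R}=\mathbb R\cup\{\pm\infty\}$, with the convention $(+\infty)+(-\infty)=-\infty$. For $f,g:\mathbb R^n\to\overline{\mathbb R}$, the *feasible set* of the pair $(f,g)$ is $\operatorname{dom}f\cap\operatorname{dom}g$, and $v(f,g)$ denotes the infimum of $f+g$ on it. We write $|\cdot|$ for the Euclidean norm, and identify an affine map with its vector of coefficients. The notation $y\succ0$ means that $y\neq0$ and its first non-zero coordinate is positive. The symbols $\succeq$, $\prec$ and $\preceq$ have the corresponding meanings.

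A function is *evenly convex* (e-convex) if its epigraph is an intersection of open half-spaces. Every lower semicontinuous (lsc) convex function is e-convex. Throughout, $\mathcal F$ is any one of the following three classes of proper functions on $\mathbb R^n$: the lsc convex ones, the e-convex ones, or all the convex ones.

**Definition 2.1** *A duality scheme consists of a non-empty separable metrizable space $W$ and two maps $\Delta_1,\Delta_2:\mathcal F\times W\to\overline{\mathbb R}$ such that*

$$\Delta(f,g;w):=\Delta_1(f,w)+\Delta_2(g,w)\le v(f,g)\tag{1}$$

*for all $f,g\in\mathcal F$ and $w\in W$. Its dimension is the topological dimension of $W$.*

The dual problem consists in maximizing $\Delta(f,g;\cdot)$ on $W$. A point $w$ is *dual feasible* for $(f,g)$ if $\Delta(f,g;w)>-\infty$, and it is *exact* if equality holds in (1).

**Definition 2.2** *A scheme verifies strong duality for $(f,g)$ if this pair has an exact point. It verifies stable strong duality if $(f+\langle\cdot,x^*\rangle,g)$ has an exact point for every $x^*\in\mathbb R^n$.*

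We now introduce the two alternative assumptions. The word *definable* refers to a fixed o-minimal expansion of the real field [2]. The reader may take it to mean semialgebraic, although exponentials and logarithms can also be allowed. A family of functions $(f_t)$ is *semialgebraic* if $(t,x)\mapsto f_t(x)$ is.

**Definition 2.3** *A scheme is tame if $W$ is a definable subset of a Euclidean space and, for each semialgebraic family $(f_t)$ in $\mathcal F$, the maps $(t,w)\mapsto\Delta_i(f_t,w)$, $i=1,2$, are definable.*

Let $G$ be the set of pairs $\gamma=(T,\ell)$, where $T=(T_1,\dots,T_n)$ is an invertible affine map of $\mathbb R^n$ and $\ell:\mathbb R^n\to\mathbb R$ is affine. It is an open subset of $\mathbb R^{(n+1)^2}$, and a Lie group with the product $(T,\ell)(T',\ell')=(T\circ T',\ell\circ T'+\ell')$. It acts on pairs of functions from the right by

$$(f,g)\gamma:=(f\circ T+\ell,\ g\circ T-\ell),$$

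and this action preserves $v$. Let $G_r$ be the subgroup in which $T$ is an isometry.

**Definition 2.4** *A scheme is equivariant if $G_r$ acts continuously on $W$ from the right and $\Delta((f,g)\gamma;w\gamma)=\Delta(f,g;w)$ for all $f,g,w$ and all $\gamma\in G_r$. It is affinely equivariant if this holds with $G$ in place of $G_r$.*

**Example 2.1** For a coupling function $c:\mathbb R^n\times W\to\overline{\mathbb R}$, put $f^c(w)=\sup_{x\in\operatorname{dom}f}\{c(x,w)-f(x)\}$. Every scheme with objective $-f^{c_1}(w)-g^{c_2}(w)$, where $W$, $c_1$ and $c_2$ are definable, is tame, because suprema preserve definability. This includes $(D)$. It also includes the dual problem of [4], whose objective, with $g$ in place of an indicator function, is

$$-f^c(u^*,v^*,\alpha_1)-g^c(-u^*,-v^*,\alpha_2),\qquad \alpha_1+\alpha_2>0.$$

Here $c(x,(u^*,v^*,\alpha))$ equals $\langle x,u^*\rangle$ if $\langle x,v^*\rangle<\alpha$, and $+\infty$ otherwise. A change of variables shows that both schemes are also affinely equivariant.

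We will use three known results. The first is Hurewicz's theorem on maps that lower dimension [6, Theorem VI 7], applied to a cube. A set is *totally disconnected* if none of its connected subsets has more than one point.

**Theorem 2.1** *If $W$ is separable metrizable and there is a continuous map $[0,1]^d\to W$ with totally disconnected fibres, then $\dim W\ge d$.*

The second combines definable choice and cell decomposition [2, Chapters 3, 4 and 6].

**Theorem 2.2** *Let $R\subset\mathbb R^q\times W$ be definable. Either its projection onto $\mathbb R^q$ lies in a closed set of Lebesgue measure zero, or $R$ contains the graph of a continuous map defined on a non-empty open subset of $\mathbb R^q$.*

The third collects [17, Theorems 11.3, 7.2 and 31.1].

**Theorem 2.3** *In a finite-dimensional space the following statements hold.*

*(i) Non-empty convex sets with disjoint relative interiors can be properly separated by a hyperplane.*

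*(ii) A convex function that is finite at a relative interior point of its domain is proper.*

*(iii) If $f,g$ are proper and convex and $\operatorname{ri}\operatorname{dom}f\cap\operatorname{ri}\operatorname{dom}g\ne\emptyset$, then $(P)$ and $(D)$ have the same value and $(D)$ attains it.*

Finally, recall that the orbit maps of a smooth transitive action of $G$ or $G_r$ are submersions. They therefore have continuous local sections through every point.

## 3 Stable strong duality

For $0\le j\le n$, let $\Lambda_j$ be the set of pairs $p=(u,a)$ in which $u=(u_1,\dots,u_j)$ consists of affine functions on $\mathbb R^n$ with orthonormal gradients, and $a\in\mathbb R^n$ is orthogonal to these gradients. We call $p$ a *lexicographic multiplier of length $j$*. Counting the gradients, the constant terms and $a$, we see that $\Lambda_j$ is a smooth semialgebraic manifold of dimension

$$\sum_{i=1}^j(n-i)+j+(n-j)=d(n,j).$$

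Observe that $d(n,n-1)=d(n,n)=n(n+1)/2$.

For arbitrary functions $f,g:\mathbb R^n\to\overline{\mathbb R}$, define

$$L_1(f,p)=\begin{cases}\inf\{f(x)-\langle x,a\rangle\mid u(x)=0\}&\text{if }u\succeq0\text{ on }\operatorname{dom}f,\\-\infty&\text{otherwise,}\end{cases}$$

$$L_2(g,p)=\begin{cases}\inf\{g(x)+\langle x,a\rangle\mid u(x)=0\}&\text{if }u\preceq0\text{ on }\operatorname{dom}g,\\-\infty&\text{otherwise,}\end{cases}$$

and $L(f,g;p)=L_1(f,p)+L_2(g,p)$. If both sign conditions hold, the feasible set lies in $\{u=0\}$. Hence $L(f,g;p)\le v(f,g)$ in all cases.

For proper functions this is a conjugation scheme. Indeed, $L_1=-f^c$ and $L_2=-g^{-c}$, where $c(x,p)$ is $-\infty$, $\langle x,a\rangle$ or $+\infty$ according as $u(x)\succ0$, $u(x)=0$ or $u(x)\prec0$.

The next proposition is the usual argument by repeated separation, as in [1], [10] and [11]. We allow improper functions because they will appear in Section 5.

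**Proposition 3.1** *Let $f,g:\mathbb R^n\to\overline{\mathbb R}$ be convex, with non-empty feasible set of codimension at most $k$. Then $L(f,g;p)=v(f,g)$ for some $p\in\Lambda_0\cup\dots\cup\Lambda_k$.*

**Proof.** We may assume that $v(f,g)$ is finite. Starting with $H_0=\mathbb R^n$, suppose that $H_j=\{u_1=\dots=u_j=0\}$ has been constructed and contains the feasible set.

If $H_j\cap\operatorname{dom}f$ and $H_j\cap\operatorname{dom}g$ have disjoint relative interiors, separate them in $H_j$. This gives an affine function $u_{j+1}$, with unit gradient parallel to $H_j$, which is non-negative on the first set and non-positive on the second. Then $H_{j+1}$ still contains the feasible set. The process therefore stops at some $j\le k$.

The resulting $u$ verifies both sign conditions. The restrictions of $f$ and $g$ to $H_j$ are finite at a common relative interior point of their domains, so they are proper. Theorem 2.3(iii), applied in $H_j$, provides $a$. ■

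We also need the action of $G$ on $\Lambda_j$. Let $U$ be a $j$-tuple of affine functions with independent gradients, and let $\ell$ be affine. Gram–Schmidt orthonormalization gives a unique $N(U,\ell)=(u,a)\in\Lambda_j$ such that

$$U=Ru\quad\text{and}\quad \ell-\langle\cdot,a\rangle\text{ is constant on }\{u=0\},\tag{2}$$

where $R$ is lower triangular with positive diagonal. Both $N(U,\ell)$ and $R$ depend smoothly on $(U,\ell)$, and $U(x)$ has the same lexicographic sign as $u(x)$. The formula

$$(u,a)(T,\ell):=N\bigl(u\circ T,\ \langle T(\cdot),a\rangle+\ell\bigr)$$

defines a smooth right action. The subgroup $G_r$ is already transitive, since $u$ can be completed to an isometry.

Replacing $(f,g;p)$ by $((f,g)\gamma;p\gamma)$ preserves the sign conditions and changes $L_1$ and $L_2$ by opposite constants. Moreover, $L_1$ and $L_2$ are semialgebraic on semialgebraic families, and linear perturbations do not change domains. We obtain the following consequence.

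**Corollary 3.1** *The scheme $L$ on the disjoint union $\Lambda_0\cup\dots\cup\Lambda_k$ has dimension $d(n,k)$, and it is tame and affinely equivariant. It verifies stable strong duality for every pair whose feasible set is non-empty and has codimension at most $k$.*

**Example 3.1** Composing $L$ with a bijection from $\mathbb R$ onto $\Lambda_0\cup\dots\cup\Lambda_n$ gives a one-dimensional scheme with stable strong duality for all feasible pairs. Thus a lower bound needs some assumption that excludes such encodings.

## 4 Fenchel Duality Problem

Fix $0\le k\le n-1$. We will construct one pair of lsc convex functions whose images under $G$ force the dimension $d(n,k)$. The domains of the two functions touch with a high order of contact in each of $k$ successive directions. This will make most small relative displacements produce a large fall in the optimal value.

Put $\nu=(n+1)^2+3$. For $1\le i\le k$, let

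$$S_i=\bigl\{(y,r)\in\mathbb R^k\times\mathbb R\ \bigm|\ y_1=\dots=y_{i-1}=0,\ |(y,r)|^{2\nu+6}\le y_i\bigr\},$$

and let $S$ be the convex hull of $\{0\}\cup S_1\cup\dots\cup S_k$. For $(y,z)\in\mathbb R^k\times\mathbb R$, define

$$\varphi(y,z)=\begin{cases}\inf\{r\mid (y,r)\in zS\}&\text{if }z\ge0,\\+\infty&\text{otherwise.}\end{cases}$$

**Lemma 4.1** *The function $\varphi$ is proper, lsc, convex and semialgebraic, and its domain is closed. Moreover:*

*(i) $\varphi(y,z)<+\infty$ implies $y\succeq0$, and $\varphi(0,z)=0$ for $z\ge0$.*

*(ii) If $z,\rho>0$, $y_1=\dots=y_{i-1}=0$, $|y|\le\rho z$ and $y_i\ge(2\rho)^{2\nu+6}z$, then $\varphi(y,z)\le-\rho z$.*

*(iii) If $y\succ0$, then $\varphi(y,z)\to-\infty$ as $z\to+\infty$.*

**Proof.** The set $S$ is a compact convex semialgebraic subset of the unit ball. Hence $\{(y,z,r)\mid z\ge0,\ (y,r)\in zS\}$ is a closed convex semialgebraic cone on which $|r|\le z$. This proves the first assertion.

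Every non-zero point of an $S_i$ has $y\succ0$, and therefore so does every non-zero point of $S$. This gives (i).

Under the assumptions of (ii), the point $(y/z,-\rho)$ has norm at most $2\rho$, so it belongs to $S_i$.

For (iii), let $y_i$ be the first non-zero coordinate and take $\rho=\frac12(y_i/z)^{1/(2\nu+6)}$. Then $\rho z\to+\infty$, and (ii) applies for large $z$. ■

Write $x_{[k]}=(x_1,\dots,x_k)$, and let $e_n$ be the last coordinate vector. Define

$$\bar f(x)=\varphi(x_{[k]},x_n),\qquad \bar g(x)=\varphi(-x_{[k]},x_n).$$

Denoting by $\delta_B$ the indicator function of the closed ball $B$ with centre $0$ and radius $2$, put, for $\gamma\in G$,

$$(f_\gamma,g_\gamma)=(\bar f,\bar g)\gamma,\qquad(\hat f_\gamma,\hat g_\gamma)=(\bar f+\delta_B,\ \bar g+\delta_B)\gamma.$$

By Lemma 4.1(i), $\bar f+\bar g$ is the indicator function of $\{x_{[k]}=0,\ x_n\ge0\}$. Thus all these pairs have minimum $0$ and a feasible set of codimension $k$. Both families are semialgebraic, and the functions in the second have compact domains.

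Let $\bar p=(x\mapsto x_{[k]},\,0)\in\Lambda_k$, and define the submersion $\pi:G\to\Lambda_k$ by

$$\pi(\gamma)=\bar p\gamma=N((T_1,\dots,T_k),\ell).$$

The following estimate describes what happens when the data of two nearby problems are exchanged.

**Lemma 4.2** *For each compact set $Z\subset G$ there is $\varepsilon_0\in\,]0,1[$ with the following property. Let $0<\varepsilon<\varepsilon_0$ and $1\le\tau\le1/\varepsilon$. Let $\gamma=(T,\ell)$ and $\gamma'=(T',\ell')$ belong to $Z$, with $|\gamma-\gamma'|\le\varepsilon$, and write $\pi(\gamma)=(u,a)$, $\pi(\gamma')=(u',a')$. Suppose that, for some $1\le i\le k$,*

$$u_j=u_j'\ \text{ for all }j<i,\qquad |u_i-u_i'|\ge\varepsilon^\nu.$$

*Then there is $x\in\mathbb R^n$ with $|Tx|\le2\tau$, $|T'x|\le2\tau$ and*

$$\min\{f_\gamma(x)+g_{\gamma'}(x),\ f_{\gamma'}(x)+g_\gamma(x)\}\le-\tfrac12\tau\sqrt\varepsilon.$$

**Proof.** The letter $C$ denotes positive constants depending only on $n$, $k$ and $Z$. Since $\pi$ is smooth, $|u_i-u_i'|\le C\varepsilon$. Put

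$$\theta=\tfrac12(u_i-u_i'),\qquad\mu=\tfrac12(u_i+u_i'),\qquad H=\{u_1=\dots=u_{i-1}=0\}.$$

The gradients of $u_i$ and $u_i'$ are unit vectors parallel to $H$. Hence $\nabla\theta$ and $\nabla\mu$ are parallel to $H$ and orthogonal to each other. For small $\varepsilon_0$ we also have $|\nabla\mu|\ge1/2$.

We first find a point of $H$ at which $u_i$ and $u_i'$ have opposite signs. Let $x^0=T^{-1}(\tau e_n)$. Then $u(x^0)=0$ and $|x^0|\le C\tau$. Move from $x^0$ a distance $\varepsilon\tau$ along one of the directions $\pm\nabla\theta$, or stay at $x^0$ if $\nabla\theta=0$, so as to reach a point $x^1\in H$ with

$$|\theta(x^1)|=|\theta(x^0)|+\varepsilon\tau|\nabla\theta|.$$

It follows that

$$\tfrac12\varepsilon^\nu\le|\theta(0)|+|\nabla\theta|\le|\theta(x^0)|+C\tau|\nabla\theta|\le C\varepsilon^{-1}|\theta(x^1)|.$$

Since $\mu(x^0)=-\theta(x^0)$, we have $|\mu(x^1)|\le C\varepsilon\tau$. Moving from $x^1$ parallel to $\nabla\mu$, which does not change $\theta$, we reach $x\in H$ with $\mu(x)=0$. This point verifies

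$$|x-x^0|\le C\varepsilon\tau,\qquad u_i(x)=-u_i'(x),\qquad|u_i(x)|\ge\varepsilon^{\nu+1}/C.\tag{3}$$

Now let $y=Tx$ and $y'=T'x$. The diagonal entries of the matrices $R$ in (2) are bounded away from zero on $Z$. Thus the first $i-1$ coordinates of $y$ and $y'$ vanish, while $y_i$ and $y_i'$ have opposite signs and absolute value at least $\varepsilon^{\nu+1}/C$. From (3) and $|\gamma-\gamma'|\le\varepsilon$ we also get

$$|y-\tau e_n|+|y'-\tau e_n|+|\ell(x)-\ell'(x)|\le C\varepsilon\tau.$$

Take $\rho=\sqrt\varepsilon$. If $\varepsilon_0$ is small enough, then $|y|\le2\tau$, $y_n\ge\tau/2$, $|y_{[k]}|\le\rho y_n$ and

$$(2\rho)^{2\nu+6}y_n\le2^{2\nu+7}\varepsilon^{\nu+2}\le|y_i|.$$

The same inequalities hold for $y'$, and $|\ell(x)-\ell'(x)|\le\rho\tau/2$.

If $y_i>0$, Lemma 4.1(ii) gives $\bar f(y)\le-\rho\tau/2$ and $\bar g(y')\le-\rho\tau/2$. Hence $f_\gamma(x)+g_{\gamma'}(x)\le-\rho\tau/2$. If $y_i<0$, the same argument applies to $f_{\gamma'}(x)+g_\gamma(x)$. ■

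The next proposition is the main step. It implies that, in any scheme, a single dual point can bound the problems of our family only for a totally disconnected set of lexicographic multipliers. Its covering argument is the one used for flat points in Sard's theorem [18].

**Proposition 4.1** *Let $A\subset G$ and $\alpha,\beta:A\to\mathbb R$. Assume one of the following conditions:*

*(a) $\alpha(\gamma)+\beta(\gamma')\le v(f_\gamma,g_{\gamma'})$ for all $\gamma,\gamma'\in A$.*

*(b) $\beta=-\alpha$, and $\alpha(\gamma)+\beta(\gamma')\le v(\hat f_\gamma,\hat g_{\gamma'})$ for all $\gamma,\gamma'\in A$.*

*Then $\pi(A)$ is totally disconnected.*

**Proof.** Both conditions pass to subsets of $A$. We may therefore assume that $\pi(A)$ is non-empty and connected, and prove that it is a singleton. Identify $A$ with the graph

$$\{(\gamma,\alpha(\gamma),\beta(\gamma))\mid\gamma\in A\}\subset\mathbb R^{\nu-1},$$

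and measure distances in this space.

Cover $A$ by countably many subsets $A'$, each contained in a set $Z\times[-M,M]^2$ with $Z\subset G$ compact and $M\ge1$. By subdividing them, we may assume that the diameter of $A'$ is smaller than both $(4M)^{-2}$ and the number $\varepsilon_0$ associated with $Z$.

Write $\pi(\gamma)=(u,a)$. We prove by induction on $i$ that $u_i$ is the same for all $\gamma\in A$. Suppose that this holds for $u_1,\dots,u_{i-1}$. We claim that any $\gamma,\gamma'\in A'$ at distance $\varepsilon>0$ verify

$$|u_i-u_i'|<\varepsilon^\nu.\tag{4}$$

Otherwise Lemma 4.2 applies. In case (a), take $\tau=1/\varepsilon$. One of $v(f_\gamma,g_{\gamma'})$ and $v(f_{\gamma'},g_\gamma)$ is then at most $-1/(2\sqrt\varepsilon)<-2M$, which contradicts (a).

In case (b), take $\tau=1$. Both $Tx$ and $T'x$ lie in $B$, so one of $v(\hat f_\gamma,\hat g_{\gamma'})$ and $v(\hat f_{\gamma'},\hat g_\gamma)$ is at most $-\sqrt\varepsilon/2<-\varepsilon$. But (b) bounds both from below by $-|\alpha(\gamma)-\alpha(\gamma')|\ge-\varepsilon$. This proves (4).

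As $\eta\downarrow0$, the bounded set $A'\subset\mathbb R^{\nu-1}$ can be divided into $O(\eta^{1-\nu})$ pieces of diameter at most $\eta$. By (4), each coefficient of $u_i$ varies by at most $\eta^\nu$ on a piece. Its values on $A'$ are thus covered by intervals of total length $O(\eta)$. Consequently its values on $A$ form a Lebesgue null set. They also form an interval, since $\pi(A)$ is connected. Hence the coefficient is constant, and the induction is complete.

It remains to treat $a$. Let $H=\{u=0\}$, which is now common to all $\gamma\in A$. For $\gamma=(T,\ell)$, put $x^0=T^{-1}e_n\in H$ and $h=T^{-1}e_n-T^{-1}0$. The vector $h$ is parallel to $H$. After a further countable subdivision, we may assume that, for all $\gamma,\gamma'\in A'$, we have $|T'x^0-e_n|<1/2$ and $T'_n$ is strictly increasing along $h$.

In case (a), Lemma 4.1(i) gives

$$\alpha(\gamma)+\beta(\gamma')\le(\ell-\ell')(x)\le-\alpha(\gamma')-\beta(\gamma)\tag{5}$$

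at every $x\in H$ with $T_n(x)\ge0$ and $T_n'(x)\ge0$. For any $x\in H$, the point $x+th$ has this property when $t$ is large. So $\ell-\ell'$ is constant along $h$, and then it is bounded on all of $H$. Being affine, it is constant on $H$.

In case (b), the inequalities (5) hold on a neighbourhood of $x^0$ in $H$, and the two bounds coincide. Again $\ell-\ell'$ is constant on $H$.

In both cases $a=a'$. Thus $\pi$ is constant on each $A'$, and the connected set $\pi(A)$ is countable. It is therefore a singleton. ■

We can now prove the lower bound. Its first part makes no assumption on the scheme other than (1) and the dimension of $W$.

**Theorem 4.1** *Let $0\le k\le n-1$, and consider a duality scheme of dimension less than $d(n,k)$.*

*(i) On no non-empty open subset of $G$ can a dual feasible point for $(f_\gamma,g_\gamma)$ be chosen continuously in $\gamma$.*

*(ii) If the scheme is tame, then $(f_\gamma,g_\gamma)$ has no dual feasible point for any $\gamma$ outside a closed set of measure zero.*

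*(iii) If the scheme is equivariant, then $(f_\gamma,g_\gamma)$ has no dual feasible point for any $\gamma\in G$.*

*The three statements also hold for $(\hat f_\gamma,\hat g_\gamma)$, with "exact" in place of "dual feasible".*

**Proof.** For $w\in W$, let $A_w$ be the set of $\gamma$ for which $w$ is dual feasible for $(f_\gamma,g_\gamma)$. On $A_w$, the quantities $\alpha(\gamma)=\Delta_1(f_\gamma,w)$ and $\beta(\gamma)=\Delta_2(g_\gamma,w)$ are real, because their sum belongs to $]-\infty,0]$. By (1), they verify condition (a). Hence $\pi(A_w)$ is totally disconnected.

Call $Q\subset\Lambda_k$ a cube if it is homeomorphic to $[0,1]^{d(n,k)}$. No continuous map $\omega:Q\to W$ defined on a cube can satisfy

$$p\in\pi(A_{\omega(p)})\quad\text{for all }p\in Q.\tag{6}$$

Indeed, its fibres would be totally disconnected, and Theorem 2.1 would give $\dim W\ge d(n,k)$.

(i) Suppose that a continuous choice exists on a non-empty open set $U$. Since $\pi$ is a submersion, it has a continuous section from some cube into $U$. Composing the two maps gives (6), a contradiction.

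(ii) The set $\{(\gamma,w)\mid\gamma\in A_w\}$ is definable. Apply Theorem 2.2 and (i).

(iii) Suppose that $\gamma\in A_w$. Since $G_r$ acts transitively on $\Lambda_k$, there are a cube $Q$ and a continuous map $\sigma:Q\to G_r$ with $\pi(\gamma)\sigma(p)=p$. By equivariance, $\gamma\sigma(p)\in A_{w\sigma(p)}$. Thus $\omega(p)=w\sigma(p)$ satisfies (6), a contradiction.

For the second family, let $A_w$ be the set of $\gamma$ for which $w$ is exact for $(\hat f_\gamma,\hat g_\gamma)$. The corresponding $\alpha$ and $\beta$ have sum $0$, so condition (b) holds. The rest of the proof is unchanged. ■

Combining Theorem 4.1 with Corollary 3.1, and using $d(n,n)=d(n,n-1)$ for the case $k=n$, we obtain our main result.

**Theorem 4.2** *Let $0\le k\le n$, and let $\mathcal C_k$ be the class of pairs in $\mathcal F\times\mathcal F$ whose feasible set is non-empty and has codimension at most $k$. Among tame schemes, and also among equivariant schemes, the least dimension compatible with any one of the following properties is $d(n,k)$:*

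*(i) Stable strong duality holds for every pair in $\mathcal C_k$.*

*(ii) Every lsc pair in $\mathcal C_k$ with a finite minimum has a dual feasible point.*

*(iii) Strong duality holds for every lsc pair in $\mathcal C_k$ with compact domains.*

*In particular, for the class $\mathcal C_n$ of all feasible pairs the least dimension is $n(n+1)/2$.*

For $k=0$ this says that the $n$ variables of $(D)$ cannot be reduced. Each further unit of codimension has an exact cost. For instance, when $n\ge6$ we have $2n+2<d(n,2)$, so no tame or equivariant scheme of the size used in [4] can handle all feasible sets of codimension two.

Next we study the case of equality, in the spirit of [8]. An affinely equivariant scheme of least dimension must contain the lexicographic multipliers, and on them it cannot improve on $L$.

**Theorem 4.3** *Let $0\le k\le n-1$. Consider an affinely equivariant scheme of dimension $d(n,k)$ which verifies strong duality for $(\bar f,\bar g)$. Then there are a $G$-orbit $O\subset W$ and an equivariant surjection $\chi:O\to\Lambda_k$, with at most two points in each fibre, such that*

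$$\Delta(f,g;w)\le L(f,g;\chi(w))\quad\text{for all }f,g\in\mathcal F\text{ and }w\in O.$$

**Proof.** Let $\bar w$ be exact for $(\bar f,\bar g)$, let $O$ be its orbit, and let $K$ be its stabilizer, a closed subgroup of $G$.

Let $J$ be the stabilizer of $\bar p$. It consists of the pairs $(T,\ell)$ such that $(Tx)_{[k]}=Rx_{[k]}$, with $R$ lower triangular with positive diagonal, and $\ell$ is constant on $\{x_{[k]}=0\}$. So $J$ has codimension $d(n,k)$ in $G$. It has two components, distinguished by the sign of the determinant of $T$.

We first compare the identity components $K^0$ and $J^0$. By equivariance, $\bar w$ is exact for $(f_\gamma,g_\gamma)$ whenever $\gamma\in K$. Proposition 4.1 then shows that the connected set $\pi(K^0)$ equals $\{\bar p\}$, so $K^0\subset J^0$. The manifold $K\backslash G$ maps continuously and injectively into $W$. Its compact subsets therefore embed in $W$, and its dimension is at most $d(n,k)$. It follows that $K^0=J^0$.

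For $\gamma\in K$, put $\kappa(\gamma)=\Delta_1(f_\gamma,\bar w)-\Delta_1(\bar f,\bar w)$. Exactness gives

$$\Delta(f_\gamma,g_{\gamma'};\bar w)=\kappa(\gamma)-\kappa(\gamma')\qquad(\gamma,\gamma'\in K).$$

Applying $\gamma'$ to the pair $(f_\gamma,\bar g)$, we obtain $\kappa(\gamma\gamma')-\kappa(\gamma')=\kappa(\gamma)$. Thus $\kappa$ is a homomorphism. The group $J^0$ contains the translations $x\mapsto x+te_n$ and the dilation $x\mapsto2x$, taken with $\ell=0$. Each of these translations is conjugate to its square in $K$, so $\kappa$ vanishes on them.

By (1), for all $g\in\mathcal F$, $x\in\operatorname{dom}g$ and $t\in\mathbb R$,

$$\Delta_1(\bar f,\bar w)+\Delta_2(g,\bar w)\le\bar f(x+te_n)+g(x).$$

As $t\to+\infty$, the term $\bar f(x+te_n)$ tends to $-\infty$ if $x_{[k]}\succ0$, and to $0$ if $x_{[k]}=0$. Hence

$$\Delta_1(\bar f,\bar w)+\Delta_2(g,\bar w)\le L_2(g,\bar p).$$

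In the same way, $\Delta_1(f,\bar w)+\Delta_2(\bar g,\bar w)\le L_1(f,\bar p)$. Adding these inequalities and using $\Delta(\bar f,\bar g;\bar w)=0$, we get

$$\Delta(f,g;\bar w)\le L(f,g;\bar p).\tag{7}$$

Finally we show that $K\subset J$. Let $\gamma=(T,\ell)\in K$ and $\pi(\gamma)=(u,a)$. By (7), $L(f_\gamma,g_\gamma;\bar p)>-\infty$. The feasible set $\{u=0,\ T_n\ge0\}$ therefore lies in $\{x_{[k]}=0\}$. Comparing dimensions gives $\{u=0\}=\{x_{[k]}=0\}$.

By Lemma 4.1(iii), each $x$ with $u(x)\succ0$ has a translate parallel to this subspace that belongs to $\operatorname{dom}f_\gamma$. So $u(x)\succ0$ implies $x_{[k]}\succeq0$. Since the $u_i$ are linear with orthonormal gradients, this gives successively $u_1(x)=x_1,\dots,u_k(x)=x_k$. Also, $\ell$ and $-\ell$ are bounded below on $\{u=0,\ T_n\ge0\}$, so $a=0$. Thus $\gamma\in J$.

We have $J^0\subset K\subset J$. Hence $\chi(\bar w\gamma):=\bar p\gamma$ is well defined, equivariant, surjective and at most two-to-one. The stated inequality follows from (7) and the equivariance of both schemes. ■

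We close this section in the setting of [4], where a function is minimized over a subset of a locally convex space. The dual problem used there is the case $j=l=2$ of the following statement.

**Corollary 4.1** *Let $X$ be an infinite-dimensional separated locally convex space. Let $W=(X^*)^j\times I$, with $I\subset\mathbb R^l$ non-empty and definable, and consider couplings*

$$c_i\bigl(x,(x_1^*,\dots,x_j^*,\alpha)\bigr)=\theta_i(\langle x,x_1^*\rangle,\dots,\langle x,x_j^*\rangle,\alpha),\qquad i=1,2,$$

*with $\theta_1,\theta_2$ definable and extended real-valued. Suppose that*

$$-F^{c_1}(w)-\delta_A^{c_2}(w)\le\inf_AF$$

*for all $w\in W$, all proper lsc convex $F$ and all non-empty closed convex $A$. Then, for some such $F$ and $A$, we have $\min_AF=0$ while the left-hand side is $-\infty$ for every $w$.*

**Proof.** Choose $n$ with $n(n+1)/2>j(n+1)+l$, and identify an $(n+1)$-dimensional subspace $Y\subset X$ with $\mathbb R^n\times\mathbb R$. Given proper lsc convex functions $f,g$ on $\mathbb R^n$, let $F(x,r)=f(x)+r$ on $Y$, let $F=+\infty$ outside $Y$, and let $A=\operatorname{epi}g$. Since $Y$ is closed, $F$ is lsc and $A$ is closed. Moreover, $\inf_AF=v(f,g)$, and this infimum is attained whenever $f+g$ attains a finite minimum.

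The two conjugates depend only on $\alpha$ and on the restrictions of $x_1^*,\dots,x_j^*$ to $Y$. By the Hahn–Banach theorem, these restrictions are arbitrary. We thus obtain a tame scheme on $\mathbb R^n$ of dimension at most $j(n+1)+l$. Apply Theorem 4.1(ii) with $k=n-1$. ■

## 5 Lagrange Duality Problem

Consider now the program

$$(P_L)\quad\begin{array}{ll}\text{Inf}&f_1(x_1)+f_2(x_2)\\\text{s.t.}&g_1(x_1)+g_2(x_2)\in-\mathbb R^m_+,\\&x_1\in X_1,\ x_2\in X_2.\end{array}$$

Each *block* $B_i=(X_i,f_i,g_i)$ consists of a non-empty convex subset $X_i$ of a Euclidean space, a convex function $f_i:X_i\to\mathbb R$, and a map $g_i:X_i\to\mathbb R^m$ with convex components. The dimensions of the $X_i$ are arbitrary. Extended-valued data, such as e-convex ones, are included by taking $X_i$ to be their common domain. We denote the optimal value by $v(B_1,B_2)$.

The classical Lagrange dual treats the blocks separately, since its objective is

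$$\inf_{X_1}\{f_1+\langle\lambda,g_1\rangle\}+\inf_{X_2}\{f_2+\langle\lambda,g_2\rangle\},\qquad\lambda\in\mathbb R^m_+.$$

As before, we keep this feature and leave the rest free.

**Definition 5.1** *A tame Lagrange scheme for a class of blocks consists of a non-empty definable set $W$ and two maps $\Delta_1,\Delta_2$, with values in $\overline{\mathbb R}$, such that*

$$\Delta_1(B_1,w)+\Delta_2(B_2,w)\le v(B_1,B_2)$$

*for all blocks in the class and all $w\in W$. The maps $(t,w)\mapsto\Delta_i(B^t,w)$ are required to be definable for each semialgebraic family $(B^t)$ in the class.*

Under Slater's condition, $m$ multipliers are enough for stable strong duality. Without it, the number becomes quadratic in $m$, even if every function is finite on the whole space.

**Theorem 5.1** *Let $m\ge2$.*

*(i) There is a tame Lagrange scheme for all blocks, of dimension $m(m+1)/2$, which verifies stable strong duality for every feasible problem $(P_L)$.*

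*(ii) Consider the blocks with $X_i=\mathbb R^{m+1}$, $f_i$ linear and $g_i$ finite and convex. For every tame Lagrange scheme for this class of dimension less than $m(m+1)/2$, some problem in the class has minimum $0$ and dual value $-\infty$.*

**Proof.** All inequalities between vectors are understood componentwise.

(i) Define the convex functions $h_1,h_2:\mathbb R^m\to\overline{\mathbb R}$ by

$$h_1(y)=\inf\{f_1(x)\mid x\in X_1,\ g_1(x)\le y\},\qquad h_2(y)=\inf\{f_2(x)\mid x\in X_2,\ g_2(x)\le-y\}.$$

Then $v(B_1,B_2)=v(h_1,h_2)$, and the domains of $h_1$ and $h_2$ meet when $(P_L)$ is feasible. Take $n=m$ in Section 3 and put $\Delta_i(B_i,p)=L_i(h_i,p)$ on $\Lambda_0\cup\dots\cup\Lambda_m$. This scheme is tame, and Proposition 3.1 gives strong duality. A linear perturbation of the objective produces another feasible problem of the same form, so the duality is stable.

(ii) We use the family of Section 4 with $n=m$ and $k=m-1$. Write $\pi(\gamma)=(u,a)$ and $e=\nabla u_1$. Let $G_+$ be the non-empty open semialgebraic set of those $\gamma$ for which all coordinates of $e$ are positive. For $\gamma\in G_+$, let $\Pi x=x-u_1(x)e$ be the orthogonal projection onto $\{u_1=0\}$.

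Define blocks $B_1^\gamma$ and $B_2^\gamma$, each with variable $(x,r)\in\mathbb R^m\times\mathbb R$ and objective $r$, by the constraint maps

$$g_1^\gamma(x,r)=\Pi x+\operatorname{dist}\bigl((\Pi x,r),\operatorname{epi}f_\gamma\bigr)\,e,$$

$$g_2^\gamma(x,r)=-\Pi x+\operatorname{dist}\bigl((\Pi x,r),\operatorname{epi}g_\gamma\bigr)\,e.$$

Their components are finite and convex, and both families are semialgebraic.

If $(x,r)\in\operatorname{epi}f_\gamma$, then $u_1(x)\ge0$ and the first distance is at most $u_1(x)$. Hence $g_1^\gamma(x,r)\le x$. Similarly, $(x,r)\in\operatorname{epi}g_\gamma$ implies $g_2^\gamma(x,r)\le-x$. So each feasible point for $(f_\gamma,g_{\gamma'})$ gives a feasible point for $(B_1^\gamma,B_2^{\gamma'})$ with the same objective value. Therefore

$$v(B_1^\gamma,B_2^{\gamma'})\le v(f_\gamma,g_{\gamma'})\qquad(\gamma,\gamma'\in G_+).\tag{8}$$

Now let $(x,r)$ and $(x',r')$ be feasible for $(B_1^\gamma,B_2^\gamma)$, and put $y=g_1^\gamma(x,r)+g_2^\gamma(x',r')\le0$. Since $\Pi x-\Pi x'$ is orthogonal to $e$, the number $\langle y,e\rangle$ is the sum of the two distances. As the coordinates of $e$ are positive, this forces $y=0$ and both distances to vanish. Thus $\Pi x=\Pi x'$. Because the epigraphs are closed,

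$$r+r'\ge f_\gamma(\Pi x)+g_\gamma(\Pi x)\ge0.$$

Hence $(B_1^\gamma,B_2^\gamma)$ has minimum $0$.

For $w\in W$, let $A_w$ be the set of $\gamma\in G_+$ such that $\Delta_1(B_1^\gamma,w)+\Delta_2(B_2^\gamma,w)>-\infty$. Both summands are real on $A_w$. By weak duality and (8), they verify condition (a) of Proposition 4.1. So $\pi(A_w)$ is totally disconnected.

Suppose that every $\gamma\in G_+$ belongs to some $A_w$. By Theorem 2.2, such a $w$ can be chosen continuously on a non-empty open subset of $G_+$. Composing this choice with a local section of $\pi$, we obtain a continuous map from a cube of dimension $m(m+1)/2$ into $W$ with totally disconnected fibres. This contradicts Theorem 2.1. Hence some problem $(B_1^\gamma,B_2^\gamma)$ has dual value $-\infty$. ■
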